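# DERIVING CAPACITY AS BUDGET VIA THE BISECTOR OF TWO GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network whose outputs fill a Kullback–Leibler ball behaves as if it paid for information. Its local minima lie at the best distribution in the ball, where the descent direction of the loss is a positive multiple of the outward normal. Anonymous (2026) prove this from local openness, two conditions on the network's Jacobian, and the sufficiency of the Karush–Kuhn–Tucker (KKT) conditions. This note gives a proof from openness alone that invokes no optimization theorem. The multiplier is defined in advance as the ratio of two gradient lengths. If it failed to balance the gradients, a step along their bisector would lower both loss and cost. The inequality $\log x\le x-1$ then gives global optimality and uniqueness together. The proof also covers nondifferentiable networks and targets with zero entries.

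## 1 INTRODUCTION

Two models with equal loss need not make the same predictions, so a theory of model behavior needs a rule for choosing among them. *Deriving Scaling Laws for LLM Behavior via Rational Use of Representational Resources* (Anonymous, 2026) proposes that a trained model is the best one an information budget allows. Its Proposition 1, "capacity as budget," is the theorem that ties this rule to trained networks.

The original proof works through the weights. One Jacobian condition excludes interior minima. A second makes the gradients of loss and cost parallel, and openness fixes the sign of their ratio. A cited KKT theorem then gives optimality. Uniqueness, and the meaning of the multiplier as the slope of the loss frontier, are taken from the surrounding discussion.

This note replaces that chain with one fact of plane geometry: the sum of two vectors of equal length either vanishes or makes an acute angle with both. That fact supplies the existence, sign and value of the multiplier at once. The complete proof is in App. A.

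## 2 Related Work

**Open parametrizations.** Local openness carries local minima from weights to outputs (Nouiehed & Razaviyayn, 2022, Observation 1), and it characterizes that property (Levin et al., 2022). The opening step of App. A is their observation. Together with convexity, it already shows that local minima are global, and no novelty is claimed for that part. It does not provide a multiplier. The shortest route to the full proposition that I can assemble from the literature adds strong duality under Slater's condition and a sensitivity argument (Boyd & Vandenberghe, 2004, Ch. 5).

**Bisectors and multipliers.** The bisector is a known common descent direction in multi-objective optimization (Katrutsa et al., 2020; see also Désidéri, 2012). The closest antecedent is Chen et al. (2019). They build an algorithm for a single inequality constraint on this direction, and they describe the central path by the cancellation of the two normalized gradients. The device is borrowed here to prove the proposition. Elementary proofs of the general KKT theorem also exist (Birbil et al., 2007; Brezhneva et al., 2009), but they need additional linear algebra to handle several constraints.

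**Information projections.** Koksal & Sargun (2026) solve the problem with loss and constraint exchanged, using the Lambert $W$ function. Westerhout & Nguyen (2026) solve problems penalized by both orientations of the divergence. No closed form is needed below. The optimality step is the textbook tangent-plane argument, with its remainder kept through the three-point identity for relative entropy (cf. Csiszár, 1975).

## 3 Modeling Capacity as a Budget

The notation follows Anonymous (2026). On a finite set of outcomes, fix a target $P^\star$ and a default $\pi$ of full support. Define the loss, cost, budget set and frontier by

$$d(Q)=\mathrm{KL}(P^\star\|Q),\qquad \ell(Q)=\mathrm{KL}(Q\|\pi),\qquad S_R=\{Q:\ell(Q)\le R\},\qquad \varepsilon(R)=\min_{S_R}d.$$

Assume $0<R<\ell(P^\star)$. (At $R=0$ the budget set is the single point $\pi$, and there is no normal direction to discuss.)

Proposition 1 (App. A) places every local minimum of a locally open network at the unique minimizer $Q^\star_R$ of $d$ on $S_R$. At that point the descent direction of $d$ is $\lambda$ times the outward normal, where $\lambda$ satisfies

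$$Q^\star_R=\arg\min_Q\,[d(Q)+\lambda\,\ell(Q)],\qquad \lambda=-\varepsilon'(R).\tag{1}$$

Uniqueness and both parts of Eq. (1) are proved along with the rest. The three available routes compare as follows.

| Step | Original proof | Openness and duality | App. A |
|---|---|---|---|
| Budget binds | Interior Jacobian condition | Complementary slackness | One segment |
| Multiplier exists | Boundary Jacobian condition | Slater's theorem | Bisector |
| Sign of multiplier | Inward perturbation | Slater's theorem | By definition |
| Global optimality | KKT sufficiency | Convexity | Eq. (A.2) |
| Uniqueness | Quoted | Strict convexity | Eq. (A.2) |
| Slope of frontier | Quoted | Sensitivity theorem | Eq. (A.2) and one segment |

### 3.1 Consequences

**Consequence 1. No smoothness is needed (App. B).** The proof never differentiates the network, so it applies when a minimum sits at a kink. Openness, in contrast, cannot be dropped even when both Jacobian conditions hold.

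**Consequence 2. Near-optimal loss fixes behavior (App. A).** Every $Q\in S_R$ satisfies

$$d(Q)-\varepsilon(R)\ \ge\ \lambda\,\mathrm{KL}(Q\|Q^\star_R).\tag{2}$$

The corresponding bound of Anonymous (2026, Eq. A.3) carries the factor $\min_yP^\star(y)$, which vanishes for the point-mass targets used to model facts. The factor $\lambda$ in Eq. (2) is positive for those targets too.

## 4 Conclusion

Capacity as budget follows from a bisector and the tangent line to the logarithm. The argument needs fewer hypotheses than the original and gives a stability bound with no further work. Like the original proposition, it concerns a single query. It does not address the nonconvex hierarchical model, or whether real networks' outputs fill a KL ball.

## A Proof of Proposition 1

Setting: § 3, with $Q_\theta$ the output of a network with weights $\theta$. At a distribution $Q$ of full support, let $g$ and $n$ be the orthogonal projections of

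$$\nabla d=-P^\star/Q\qquad\text{and}\qquad\nabla\ell=1+\log(Q/\pi)$$

onto the vectors whose entries sum to zero. Thus $-g$ is the descent direction of $d$, and $n$ is the outward normal of $S_R$ when $\ell(Q)=R$. The network is *locally open* at $\theta$ if the image of each neighborhood of $\theta$ contains a neighborhood of $Q_\theta$ in $S_R$.

**Proposition 1** (capacity as budget). *Let $0<R<\ell(P^\star)$, and let the network's outputs lie in $S_R$. Let $\theta$ be a local minimum of $\theta\mapsto d(Q_\theta)$ at which the network is locally open. Then $Q_\theta$ is the unique minimizer $Q^\star_R$ of $d$ on $S_R$. It has full support and cost exactly $R$, and*

$$-g=\lambda n,\qquad \lambda=\|g\|/\|n\|>0.$$

*This $\lambda$ satisfies Eq. (1).*

The original statement is the special case in which the network also reaches all of $S_R$, is open everywhere, and meets the two Jacobian conditions.

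*Proof.* Write $Q=Q_\theta$. Weights near $\theta$ produce every point of $S_R$ near $Q$, so

$$\text{no point of }S_R\text{ near }Q\text{ has loss below }d(Q).\tag{A.1}$$

*Boundary.* Since $P^\star\notin S_R$, we have $d(Q)>0$. Mixing a little of $\pi$ into $P^\star$ therefore gives a full-support $P$ with $d(P)<d(Q)$. For $0<t\le1$, the point $Q+t(P-Q)$ has loss below $d(Q)$, by convexity (or by its full support, if $d(Q)=\infty$).

For small $t$ this point would lie in $S_R$ if $\ell(Q)<R$. It would also lie in $S_R$ if some $Q(y)=0$, because each such outcome changes $\ell$ by $P(y)\,t\log t+O(t)$ and the others change it by $O(t)$. By (A.1), then, $\ell(Q)=R$ and $Q$ has full support. As $Q$ is neither $P^\star$ nor $\pi$, neither $P^\star/Q$ nor $Q/\pi$ is constant, so $g,n\ne0$.

*Bisector.* Put $\lambda=\|g\|/\|n\|$ and $v=g+\lambda n$. The vectors $g$ and $\lambda n$ have equal length, so

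$$\langle g,v\rangle=\langle\lambda n,v\rangle=\tfrac12\|v\|^2.$$

If $v\neq0$, a short step along $-v$ lowers both $d$ and $\ell$, contrary to (A.1). Hence $-g=\lambda n$.

*Optimality.* For any distribution $Q'$, apply $\log x\le x-1$ to the ratios $Q'(y)/Q(y)$:

$$d(Q')-d(Q)\ \ge\ \langle g,Q'-Q\rangle\ =\ \lambda\sum_y\big(Q(y)-Q'(y)\big)\log\frac{Q(y)}{\pi(y)}\ =\ \lambda\big[R-\ell(Q')+\mathrm{KL}(Q'\|Q)\big].\tag{A.2}$$

The divergence is positive unless $Q'=Q$. So $Q$ is the unique minimizer of $d$ on $S_R$, and also the unique minimizer of $d+\lambda\ell$ on the simplex.

*Slope.* By (A.2), $\varepsilon(r)\ge\varepsilon(R)-\lambda(r-R)$ for every $r\ge0$. For the reverse bound, $t\mapsto\ell(Q+tn)$ has derivative $\|n\|^2>0$ at zero, so it takes each value $r$ near $R$ at some $t=O(|r-R|)$. Along this line $d+\lambda\ell$ changes by $O(t^2)$, because $v=0$. Thus $\varepsilon(r)\le\varepsilon(R)-\lambda(r-R)+O((r-R)^2)$, and $\varepsilon'(R)=-\lambda$. □

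Restricting (A.2) to $\ell(Q')\le R$ gives Eq. (2).

## B Formal treatment of Consequence 1

Setting: two outcomes, with each distribution identified with its probability on the first. Take $\pi=\frac12$, $P^\star=\frac1{10}$ and $R=\ell(\frac14)$. Then $S_R=[\frac14,\frac34]$. The loss increases on this interval, so $Q^\star_R=\frac14$.

**Openness without a Jacobian.** The network $Q_\theta=\frac14+\frac12|\sin\theta|$ maps $\mathbb R$ onto $S_R$ and is locally open everywhere. Its local minima are the zeros of $\sin\theta$, where $Q_\theta=Q^\star_R$ and no Jacobian exists. Proposition 1 covers this network, and the original statement does not.

**Jacobian conditions without openness.** The network $Q_\theta=\frac12+\frac14\cos(\max\{\theta,0\})$ is continuously differentiable and maps $\mathbb R$ onto $S_R$. Its derivative is nonzero at interior outputs and zero at boundary outputs, which are the two original Jacobian conditions in this dimension. Yet it is constant on $\theta<0$, so each such $\theta$ is a local minimum with output $\frac34\ne Q^\star_R$. □
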